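# The Price of Marginals in Differentially Private Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Widely used generators of differentially private (DP) synthetic data see a dataset only through its low-order marginals. For a graphical model these marginals are sufficient statistics, so the restriction looks harmless. We show that it has a price under privacy. For Bayesian networks of degree $k$ on $d$ ordered Boolean attributes, the minimax total variation (TV) error over all $\epsilon$-DP generators that depend on $n$ samples through their $r$-way marginals is
$$\sqrt{\frac{2^kd}{n}}+\frac{2^kd}{n\epsilon}\Big(1+\frac d{r^2}\Big)$$
up to logarithmic factors, for every $r\ge 2k+1$. Hence the $d^2/(n\epsilon)$ rate of PrivBayes is optimal among methods that use marginals of bounded order, and no post-processing improves it. Marginals of order about $\sqrt d$ are necessary and sufficient to reach the unrestricted rate. For Ising models the price is far higher. About $d^2$ samples suffice with marginals alone, or with privacy alone, but a private generator based on marginals of any fixed order needs $\exp(d^{\Omega(1)})$ samples.

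## 1 Introduction

A marginal-based generator measures some low-dimensional tables of a dataset with noise, fits a graphical model to them, and samples synthetic records from the fit. PrivBayes (Zhang et al., 2017), MST (McKenna et al., 2021) and AIM (McKenna et al., 2022) all have this form.

Li, Wang and Cheng (2023) began a statistical theory of these methods. For a Bayesian network of bounded degree, they bound the TV error of PrivBayes by $\widetilde O(d^2/(n\epsilon))$. They also prove a lower bound of order $d/(n\epsilon)$ for arbitrary $\epsilon$-DP generators. They leave the factor $d$ open and suggest better post-processing as a way to reduce it.

Behind that gap is a question about the whole approach. Suppose that the data really come from a graphical model, so that low-order marginals contain all the statistical information. How accurate can a private generator be if it uses only those marginals? We allow any noise distribution, adaptive selection of tables, arbitrary post-processing and unlimited computation.

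**Our contributions.** First, we prove a lower bound of order $2^kd^2/(r^2n\epsilon)$ for every generator based on $r$-way marginals. The factor $d$ therefore belongs to the approach, and PrivBayes is rate-optimal within it for fixed $k$ and $r$. Second, we match this bound up to logarithms for all $r\ge2k+1$, with unknown parent sets and arbitrary conditional probabilities. The main step shows that polynomials of degree about $\sqrt d$ distinguish two such networks essentially as well as arbitrary tests do. Third, we show that for Ising models, passing to the sufficient statistics raises the private sample complexity from $\widetilde O(d^2)$ to $\exp(d^{\Omega(1)})$.

### 1.1 Related Works and Comparisons

Without any restriction to marginals, private hypothesis selection (Bun et al., 2019) applied to a cover gives the privacy term $\widetilde O(2^kd/(n\epsilon))$. This is the case $r=d$ of our upper bound. For product distributions, Kamath et al. (2019) and Singhal (2023) give efficient algorithms with nearly linear sample complexity. Both truncate entire records. Our results show that some operation of this kind, involving many attributes at once, is necessary.

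Two earlier limitations of marginal-based synthesis are closest to ours. Castellon et al. (2023) point out that marginals need not identify the distribution. Zhou et al. (2024) prove an excess-risk lower bound for generators that are promised only that their input marginals lie within a tolerance. In our setting the marginals identify the distribution, the generator receives them exactly, and it chooses its own noise. On the positive side, perturbing sufficient statistics is asymptotically efficient for a fixed model (Foulds et al., 2016), and it is a standard way to learn undirected models privately (Bernstein et al., 2017). Montanari (2015) shows that reduction to sufficient statistics can have a computational cost. The cost found here is statistical.

Our lower bounds use the packing method of Hardt and Talwar (2010). For $k=0$ and $r=1$, Theorem 5.1 is in essence the familiar packing bound for one-way marginals. The passage to higher orders uses an inequality from query complexity (Nisan and Szegedy, 1994; Kulkarni and Tal, 2016; Anshu et al., 2021). Our polynomial tests are motivated by quantum counting and summation (Brassard et al., 2002; Heinrich, 2002), although the proofs are classical.

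## 2 Differential Privacy

Let $\Omega=\{0,1\}^d$. As in Hardt and Talwar (2010), records may carry real weights. A *dataset* of size $n$ is a function $X:\Omega\to[0,\infty)$ of total mass $n$. It is *ordinary* if it is integer valued. Two datasets of size $n$ are *adjacent* if $\frac12\|X-X'\|_1\le1$. For a signed measure $\nu$ on $\Omega$, write $\nu(f)=\sum_x\nu(x)f(x)$. A *generator* $\mathcal A$ is a randomized map from datasets to distributions on $\Omega$.

**Definition 2.1** (Dwork et al., 2006; Bun and Steinke, 2016). A generator is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$$
for all adjacent $X,X'$ and all events $E$. It is $\epsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if, for adjacent datasets, the Rényi divergence of every order $t>1$ between the output laws is at most $\rho t$.

Throughout, $0<\epsilon,\rho\le1$. The letters $c,C$ denote positive universal constants that may change from line to line.

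## 3 Marginal-based Data Synthesis Algorithms

### 3.1 The Class of Generators

Two signed measures are *$r$-equivalent* if they have the same marginal on every set of at most $r$ attributes. Equivalently, they agree on all polynomials of degree at most $r$.

**Definition 3.1.** A generator is *$r$-marginal-based* if $r$-equivalent datasets give the same output law.

Adding Laplace or Gaussian noise to a table is private on weighted datasets by the usual proof. So is selecting a table by the exponential mechanism (McSherry and Talwar, 2007) with an $\ell_1$-error score. The class is closed under adaptive composition and post-processing. It therefore contains MST, AIM, and PrivBayes as analyzed by Li et al., with $r$ the order of the largest table that is scored or measured.

Weights matter for large $r$. If $2^r>n$, the exact $r$-way marginals determine an ordinary dataset, so Definition 3.1 would be no restriction on ordinary datasets alone. We use weights only in the privacy requirement, and accuracy is always evaluated on i.i.d. samples. Theorem 5.4 treats generators defined only on ordinary datasets.

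### 3.2 Bayesian Networks and Ising Models

Let $\mathcal B_k$ be the class of distributions
$$P(x)=\prod_{i=1}^dP(x_i\mid x_{\Pi_i}),\qquad \Pi_i\subset\{1,\dots,i-1\},\quad|\Pi_i|\le k.$$
These are the two structural assumptions of Li et al. Write $\mathcal B(G)$ for the subclass with a given graph $G$ of this form, and put
$$D=2^kd,\qquad L=\log(4n).$$
Let $\mathcal I$ be the class of Ising models, that is, distributions proportional to $e^{h(x)}$ with $h$ of degree at most two.

The *risk* of $\mathcal A$ on a class $\mathcal P$ is $\sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(\mathcal A(X),P)$, where $X$ consists of $n$ independent samples from $P$. Li et al. instead measure the distance to the empirical distribution, which they assume to factorize exactly. We use the sampling model and rederive their rate in it.

## 4 Accuracy of Marginal-based Algorithms

### 4.1 Bayesian Networks

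Given $G$, PrivBayes adds independent noise to the $d$ count tables of $(x_i,x_{\Pi_i})$. It replaces negative counts by zero and forms conditional probabilities, chosen arbitrarily when a denominator vanishes. Laplace noise of scale $2d/\epsilon$ gives $\epsilon$-DP. Gaussian noise of variance $d/\rho$ gives $\rho$-zCDP.

**Theorem 4.1.** *On $\mathcal B(G)$, the risks of these two $(k+1)$-marginal-based generators are at most, respectively,*
$$C\Big(\sqrt{\frac Dn}+\frac{Dd}{n\epsilon}\Big)\qquad\text{and}\qquad C\Big(\sqrt{\frac Dn}+\frac{D\sqrt d}{n\sqrt\rho}\Big).$$

*Proof.* See Appendix A. ∎

The next theorem shows that higher-order marginals help quadratically, even when the graph is unknown.

**Theorem 4.2.** *For every $r\ge2k+1$, there is an $\epsilon$-DP, $r$-marginal-based generator whose risk on $\mathcal B_k$ is at most*
$$CL^9\left(\sqrt{\frac Dn}+\frac D{n\epsilon}\Big(1+\frac d{r^2}\Big)\right).$$

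*Proof.* See Section 6.1 for a sketch and Appendix B for the proof. ∎

**Discussion.** Marginals of order above $k+1$ carry no further information about $P$. They help because they let the generator limit the influence of unusual records.

### 4.2 Ising Models

The following baseline is a short consequence of known results.

**Theorem 4.3.** *On $\mathcal I$, some non-private $2$-marginal-based generator has risk at most $Cd/\sqrt n$. Some $\epsilon$-DP generator has risk at most $C\big(d\sqrt{L/n}+d^2L/(n\epsilon)\big)$.*

*Proof.* See Appendix C. ∎

## 5 Lower Bounds

We assume in this section that $d\ge3k$ and that $d$ exceeds a universal constant. Let $G_*$ be the graph in which the first $k$ attributes have no parents and are the parents of all the others.

**Theorem 5.1.** *Let $\mathcal A$ be $r$-marginal-based.*

*(i) If $\mathcal A$ is $\epsilon$-DP and $d\ge C\epsilon r^2\log(2D)$, its risk on $\mathcal B(G_*)$ is at least*
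$$c\min\Big\{1,\frac{2^kd^2}{r^2n\epsilon}\Big\}.$$
*Without the condition on $r$, its risk is at least $c\min\{1,D/(n\epsilon)\}$.*

*(ii) If $\mathcal A$ is $\rho$-zCDP and $d\ge C\rho\,2^kr^4\log^2(2D)$, its risk on $\mathcal B(G_*)$ is at least*
$$c\min\Big\{1,\frac{2^{k/2}d^{3/2}}{r^2n\sqrt\rho}\Big\}.$$

*Proof.* See Section 6.2 for a sketch and Appendix D for the proof. ∎

Even without privacy, the risk on $\mathcal B(G_*)$ is at least $c\min\{1,\sqrt{D/n}\}$ (Canonne et al., 2017, Appendix A.2). Combining the bounds gives the minimax rates.

**Corollary 5.2.** *For $r\ge2k+1$, the least risk $\mathcal R_r$ on $\mathcal B_k$ of an $\epsilon$-DP, $r$-marginal-based generator satisfies*
$$c\min\left\{1,\sqrt{\frac Dn}+\frac D{n\epsilon}\Big(1+\frac d{r^2\log(2D)}\Big)\right\}\le\mathcal R_r\le CL^9\left(\sqrt{\frac Dn}+\frac D{n\epsilon}\Big(1+\frac d{r^2}\Big)\right).$$
*For fixed $k$ and $r\ge k+1$ and large $d$, the minimax risks of $r$-marginal-based generators on the worst known graph are*
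$$\Theta\Big(\min\Big\{1,\sqrt{\tfrac dn}+\tfrac{d^2}{n\epsilon}\Big\}\Big)\ \text{ under $\epsilon$-DP},\qquad \Theta\Big(\min\Big\{1,\sqrt{\tfrac dn}+\tfrac{d^{3/2}}{n\sqrt\rho}\Big\}\Big)\ \text{ under $\rho$-zCDP}.$$
*PrivBayes attains both.*

For Ising models, the two guarantees of Theorem 4.3 cannot be obtained together.

**Theorem 5.3.** *An $r$-marginal-based generator has risk at least $1/32$ on $\mathcal I$ in each of the following cases:*

- *it is $1$-DP and $\log(2n)\le c\,d^{1/(r+2)}$;*
- *it is $1$-zCDP and $\log(2n)\le c\,d^{1/(2r+3)}$.*

*Proof.* See Appendix E. ∎

At small $\epsilon$, both separations hold without weighted datasets.

**Theorem 5.4.** *Suppose that $\mathcal A$ is required to be defined, private and $r$-marginal-based only on ordinary datasets.*

*(i) Theorem 5.1(i) still holds if $\epsilon\le(2d)^{-2r}$.*

*(ii) If $\mathcal A$ is $(\epsilon,\delta)$-DP and $\log(2n)\le c\min\{d/r,(\epsilon+\delta)^{-1/(2r)}\}$, its risk on $\mathcal I$ is at least $1/128$.*

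*Proof.* See Appendix F. ∎

**Discussion and comparison.** Theorem 5.1 shows that post-processing cannot remove the factor $d$ left open by Li et al., even for product distributions. Theorem 5.4(ii) shows that the sufficiency principle fails exponentially under the standard definition of DP. At $\epsilon=d^{-4}$, Ising models can be learned privately to any fixed accuracy from $\widetilde O(d^6)$ samples. A private function of their sufficient statistic needs $2^{\Omega(d)}$ samples.

## 6 Proof Sketch for the Technical Results

### 6.1 Proof Sketch for Theorem 4.2

The generator runs a private tournament on a cover of $\mathcal B_k$. To be computable from marginals, each comparison must use a polynomial of degree at most $r$. Its variance controls the sampling error, and its supremum controls the privacy noise.

**Lemma 6.1.** *Let $D\le n$, $r\ge2k+1$, $A_0=1+d/r^2$ and $\Gamma=CL^8$. For $P,Q\in\mathcal B_k$ with $\alpha=\mathrm{TV}(P,Q)\ge1/n$, there is a polynomial $f$ of degree at most $r$ such that*
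$$\mathbb E_Qf-\mathbb E_Pf\ge\alpha,\qquad\max\{\mathbb E_Pf^2,\mathbb E_Qf^2\}\le\Gamma(1+A_0\alpha),\qquad\max_\Omega|f|\le\Gamma A_0.$$

We first find one clipping level at which the local differences between $P$ and $Q$ account for their distance. We sum the clipped local scores along the record and damp the sum as its quadratic variation grows. The damping introduces no bias under $P$. It also permits a uniform approximation whose degree is only the square root of the factor saved in sensitivity.

### 6.2 Proof Sketch for the Lower Bounds

For a signed measure $\nu$ of total mass zero, define
$$\|\nu\|_{(r)}=\sup\{\nu(f):\ f:\Omega\to[0,1],\ \deg f\le r\}.$$
A *chain of length $\ell$* is a sequence of datasets in which consecutive members are adjacent or $r$-equivalent, with at most $\ell$ steps of the first kind. Steps of the second kind are invisible to a marginal-based generator.

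**Lemma 6.2.** *Datasets $X,X'$ of size $n$ are joined by a chain of length $\|X-X'\|_{(r)}+3$.*

**Lemma 6.3.** *If $\nu$ has total mass zero and $\sum_x|\nu(x)|x_i\le\Lambda$ for every $i$, then $\|\nu\|_{(r)}\le18r^2\Lambda$.*

Suppose that many subpopulations use disjoint sets of attributes. By these lemmas, changing $\Lambda$ records in *every* subpopulation costs only $O(r^2\Lambda)$ steps. In this sense marginal-based generators cannot exploit parallel composition. Theorem 5.1 applies this to a network of rare attributes. Theorem 5.3 also hides one bit in each subpopulation by additive secret sharing, which a quadratic energy can enforce.

## 7 Discussions and Future Topics

Improving the worst-case rate of PrivBayes on a known graph requires an operation on many attributes of a record at once. Our bounds say how much each order of interaction can gain.

Several questions remain. The generator of Theorem 4.2 takes exponential time and uses the given order of the attributes. Under zCDP our bounds match only for fixed $k$ and $r$, and we treat $(\epsilon,\delta)$-DP only in Theorem 5.4(ii). The hard Ising models have large couplings, and we do not know the exact price as a function of the coupling strength.

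## A Proof of Theorem 4.1

A *cell* $e=(i,u)$ is an attribute together with a value of its parents. There are at most $D$ cells. Let $\pi_e=P(x_{\Pi_i}=u)$. Let $N_{e,0},N_{e,1}$ be the two counts in the cell and $N_e$ their sum. Let $R$ be the network with conditional probabilities $R_e=(N_{e,1}+1)/(N_e+2)$.

For $Z\sim\mathrm{Bin}(m,p)$ we have $p\,\mathbb E[1/(Z+1)]\le1/(m+1)$. Given $N_e$, this bounds the expected $\chi^2$ divergence of the true conditional law from its estimate by $1/(N_e+1)$. The chain rule and the same inequality give
$$\mathbb E\,\mathrm{KL}(P\|R)\le\sum_e\pi_e\,\mathbb E\frac1{N_e+1}\le\frac Dn.$$

Let $\widehat P$ be the output, and let $\xi_e$ be the sum of the absolute noises in the cell. Suppose that $N_e\ge1$ and that the clipped counts $a_0,a_1$ are not both zero. Then
$$\Big|\frac{a_1}{a_0+a_1}-\frac{N_{e,1}}{N_e}\Big|=\frac{|a_1(N_{e,0}-a_0)-a_0(N_{e,1}-a_1)|}{(a_0+a_1)N_e}\le\frac{\xi_e}{N_e},$$
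as in Lemma 6.2 of Li et al. If both clipped counts vanish, then $\xi_e\ge N_e$. So in all cases $|\widehat P_e-R_e|\le C(1+\xi_e)/(N_e+1)$.

Let $Y(x)$ be the sum of $|\widehat P_e-R_e|$ over the $d$ cells visited by $x$. Then $\mathbb E\,\mathbb E_PY\le CD(1+\mathbb E\xi_e)/n$.

Couple $R$ and $\widehat P$ optimally one coordinate at a time. The probability that they first disagree at a step where the partial sum of $Y$, including that step, is at most one is bounded by $\mathbb E_R\min\{1,Y\}$. Any other disagreement implies $Y>1$. Hence
$$\mathrm{TV}(R,\widehat P)\le2\mathbb E_R\min\{1,Y\}\le2\mathbb E_PY+2\,\mathrm{TV}(P,R).$$
The triangle inequality and Pinsker's inequality finish the proof, since $\mathbb E\xi_e$ is at most $4d/\epsilon$ or $2\sqrt{d/\rho}$ in the two cases. ∎

## B Proof of Theorem 4.2

### B.1 Choosing the Clipping Level

Describe two distributions $P,Q$ by their kernels $p_i(x_{<i})$ and $q_i(x_{<i})$, the conditional probabilities that $x_i=1$. For $\lambda\ge1$, put
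$$\Delta_i=|q_i-p_i|,\qquad\sigma_i=\min\{p_i+q_i,\,2-p_i-q_i\},\qquad u_i=\min\{1,\lambda\Delta_i/\sigma_i\},$$
with $0/0=0$, and
$$\gamma_i(\lambda)=u_i\Delta_i,\qquad T_\lambda=\lambda\sum_i\gamma_i(\lambda).$$

**Lemma B.1.** *If $T_\lambda\le1$ everywhere, then $\mathrm{TV}(P,Q)\le3/\lambda$.*

*Proof.* Let $R$ use $q_i$ where $u_i=1$ and $p_i$ elsewhere. Stepwise coupling gives $\mathrm{TV}(P,R)\le\mathbb E_P\sum_{u_i=1}\Delta_i\le1/\lambda$.

Let $R'$ use $q_i$ where $u_i=1$ and $(p_i+q_i)/2$ elsewhere. Where $u_i<1$, the $\chi^2$ divergence of either kernel from this midpoint is at most $\Delta_i^2/\sigma_i=\gamma_i/\lambda$. By the chain rule, $\mathrm{KL}(R\|R')$ and $\mathrm{KL}(Q\|R')$ are at most $\lambda^{-2}$. Pinsker's inequality gives $\mathrm{TV}(R,Q)\le\sqrt2/\lambda$. ∎

**Lemma B.2.** *If $\mathrm{TV}(P,Q)=\alpha>0$, then some $\lambda\in[1,12/\alpha]$ satisfies $Q(T_\lambda>1)\ge c\lambda\alpha/\log(2/\alpha)$.*

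*Proof.* Let $J$ be least with $2^J\ge6/\alpha$. For $0\le j\le J$, let $\tau_j$ be the first $t$ with $2^j\sum_{i\le t}\gamma_i(2^j)>1$, or $d+1$ if there is none. Then $\tau_0\ge\dots\ge\tau_J$, and the event $\{\tau_j\le i\}$ depends only on $x_{<i}$. We may therefore define a distribution $H_j$ that uses $q_i$ for $i<\tau_j$ and $p_i$ afterwards.

Clearly $\mathrm{TV}(Q,H_0)\le Q(\tau_0\le d)$. The kernels of $H_J$ and $P$ differ only before $\tau_J$, so Lemma B.1 gives $\mathrm{TV}(H_J,P)\le3\cdot2^{-J}\le\alpha/2$.

Both $H_j$ and $H_{j+1}$ follow $Q$ before $\tau_{j+1}$, and their kernels differ only before $\tau_j$. Condition on the coordinates before $\tau_{j+1}$ and apply Lemma B.1 to the remaining ones. This gives $\mathrm{TV}(H_j,H_{j+1})\le3\cdot2^{-j}Q(\tau_{j+1}\le d)$. Summing,
$$\frac\alpha2\le6\sum_{j=0}^J2^{-j}Q(T_{2^j}>1).$$
Take the largest term. ∎

### B.2 Approximating Damped Products

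**Lemma B.3.** *For $j\le d$, let $(a_j,b_j)$ be a pair of real functions of at most $s$ coordinates, with $|a_j|\le1$ and $a_j^2\le b_j\le2$. Let $1\le A\le d$ and $0<\eta<1/2$. Then*
$$\Phi=\exp\Big(\frac1A\sum_j(\mathrm ia_j-b_j)\Big)$$
*is within $\eta$, uniformly on $\Omega$, of a polynomial of degree at most $Cs\sqrt{d/A}\,\log^2(2d/\eta)$.*

*Proof.* First consider $F(t)=\exp((\mathrm i\kappa-\beta)t/A)$ on $[0,2d]$, where $\kappa^2\le\beta\le1$. Substitute $t=d(1-\cos\phi)$ and let $y=\sqrt{A/(2d)}$. In the strip $|\operatorname{Im}\phi|\le y$,
$$t/A=\big(y^{-1}\sin(\phi/2)\big)^2=(\xi+\mathrm i\zeta)^2$$
with $\xi,\zeta$ real and $|\zeta|\le y^{-1}\sinh(y/2)\le1$. Therefore
$$\log|F|=-\beta\xi^2+\beta\zeta^2-2\kappa\xi\zeta\le-\kappa^2\xi^2+1+2|\kappa\xi|\le2.$$
As a function of $\phi$, $F$ is even, periodic and entire. Shifting the contour bounds its $l$-th Fourier coefficient by $e^{2-y|l|}$. A truncation of its cosine series is a polynomial in $t$. Thus degree $C\sqrt{d/A}\log(2d/\eta')$ suffices for error $\eta'$ on $[0,2d]$.

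Now round each $a_j$ toward zero to a multiple of $2^{-J}$, with $J=\lceil\log_2(2d/\eta)\rceil$. This changes $\Phi$ by at most $\eta/2$. For $0\le h\le J$, let $N_{h,\pm}(x)$ count the $j$ for which $a_j$ has sign $\pm$ and the binary expansion of $|a_j|$ contains $2^{-h}$. Put
$$N_*=\sum_jb_j-\sum_{h,\pm}4^{-h}N_{h,\pm}.$$
The squares of the binary terms of $|a_j|$ sum to at most $a_j^2\le b_j$. So $N_*$ and all the $N_{h,\pm}$ take values in $[0,2d]$. Each is a polynomial of degree at most $s$. The rounded function is
$$e^{-N_*/A}\prod_{h,\pm}\exp\big((\pm\mathrm i2^{-h}-4^{-h})N_{h,\pm}/A\big).$$
Its $2J+3$ factors have modulus at most one and are of the form treated above. Approximate each within $\eta/(4(2J+3))$ and multiply. ∎

### B.3 Proof of Lemma 6.1

Take the kernels from the conditional probability tables of $P$ and $Q$, and take $\lambda$ from Lemma B.2. Define
$$g_i=\operatorname{sign}(q_i-p_i)\,u_i\,(x_i-p_i),\qquad v_i=\min\{1,\lambda\gamma_i\},\qquad G_i=\sum_{j\le i}g_j.$$
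The pair $(g_i,v_i)$ depends on at most $s=2k+1\le CL$ coordinates. We have $|g_i|\le1$ and $v_i/\lambda\le\gamma_i\le v_i$.

Given $x_{<i}$, the mean of $g_i$ is $0$ under $P$ and $\gamma_i$ under $Q$. Under either law, its conditional second moment is at most $u_i^2\sigma_i\le\lambda\gamma_i$, and hence at most $v_i$.

**Step 1: a damped sum.** Fix $A\in[1,d]$ and put
$$b_i=v_i+g_i^2,\qquad S_i=\exp\Big(-\frac1A\sum_{j\le i}b_j\Big),\qquad\overline G=\sum_iS_{i-1}g_i,\qquad W=\sum_iS_{i-1}v_i.$$
Since $y/3\le1-e^{-y}\le y$ on $[0,2]$, telescoping gives
$$A(1-S_d)\le\sum_iS_{i-1}b_i\le3A.\tag{1}$$
In particular $0\le W\le3A$. Under $Q$, the middle term of (1) has mean at most $2\mathbb E_QW$. On $\{T_\lambda>1\}$ we have $\sum_iv_i\ge1$, so the left term is at least $1/2$. Hence $\mathbb E_QW\ge Q(T_\lambda>1)/4$, and
$$\mathbb E_P\overline G=0,\qquad\mu:=\mathbb E_Q\overline G=\mathbb E_Q\sum_iS_{i-1}\gamma_i\ge\frac{\mathbb E_QW}\lambda\ge\frac{c\alpha}L.\tag{2}$$
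Under $P$, the sum $\overline G$ is a martingale. Under $Q$, it is a martingale plus the drift $\sum_iS_{i-1}\gamma_i\in[0,3A]$. Therefore
$$\mathbb E_P\overline G^2\le\mathbb E_PW\le\mathbb E_QW+3A\alpha\le\lambda\mu+3A\alpha,\qquad\mathbb E_Q\overline G^2\le2\lambda\mu+6A\mu.\tag{3}$$

**Step 2: bounding the range.** Put $w_i=S_{i-1}-S_i$ for $i<d$ and $w_d=S_{d-1}$. These weights are nonnegative and sum to one, and $\overline G=\sum_iw_iG_i$.

Under either law, $\mathbb E[e^{\pm g_i/(2A)}\mid x_{<i}]\le1+v_i/(2A)+v_i/(4A^2)\le e^{v_i/A}$. So $\mathbb E[S_ie^{\pm G_i/(2A)}]\le1$. Let $m=\lceil CL\rceil$ and $H=mA$. Since $w_i\le e^2S_i$,
$$\mathbb E\big[w_i\mathbf 1\{|G_i|>H/2\}\big]\le2e^{2-m/4}.\tag{4}$$

Let $\chi$ be the Taylor polynomial of $\arcsin$ of degree at most $m$, and put $\psi(y)=H\chi(\sin(y/H))$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Thus $|\psi(y)-y|\le2H2^{-m}$ for $|y|\le H/2$, and
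$$\psi(y)=\sum_{|l|\le m}c_le^{\mathrm ily/H},\qquad\sum_l|c_l|\le2H.\tag{5}$$
Set $f_0=\sum_iw_i\psi(G_i)$, so that $|f_0|\le2H$ on $\Omega$. By Jensen's inequality and (4), under either law,
$$\mathbb E(f_0-\overline G)^2\le4H^24^{-m}+2d(2H+d)^2e^{2-m/4}\le(\mu/8)^2.$$
The last inequality holds when the constant in $m$ is large, because $A\le d\le n$ and $\mu\ge c/(nL)$.

**Step 3: reducing the degree.** By (5), $f_0$ is a linear combination of functions
$$S_je^{\mathrm i\omega G_j}\qquad\text{and}\qquad e^{\mathrm i\omega g_j}\cdot S_{j-1}e^{\mathrm i\omega G_{j-1}},\qquad|\omega|\le1/A.$$
The coefficients have total modulus at most $4dH$. Lemma B.3 applies to $S_je^{\mathrm i\omega G_j}$, with the pairs $(A\omega g_i,b_i)$ for $i\le j$ and zero pairs for $i>j$. The factor $e^{\mathrm i\omega g_j}$ has modulus one and degree at most $s$.

Use accuracy $\eta=c/(dHnL)$ and take real parts. We obtain a polynomial $f_1$ of degree at most $C_1L^3\sqrt{d/A}$, with $C_1$ universal, such that $|f_1-f_0|\le\mu/8$ on $\Omega$. By (2), (3) and $\mu\le3A$,
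$$\mathbb E_Qf_1-\mathbb E_Pf_1\ge\frac\mu2,\qquad\mathbb E_Pf_1^2,\ \mathbb E_Qf_1^2\le C(\lambda\mu+A\mu+A\alpha),\qquad|f_1|\le CLA.\tag{6}$$

If $r\ge C_1L^3$, choose $A=\max\{1,C_1^2L^6d/r^2\}$. Then $A\le d$ and $\deg f_1\le r$.

If $r<C_1L^3$, take instead $f_1=G_d$, of degree at most $2k+1$, and set $A=d$. Now $\mu=\mathbb E_Q\sum_i\gamma_i\ge Q(T_\lambda>1)/\lambda\ge c\alpha/L$. The argument for (3) applies with every $S_i$ replaced by one, so (6) holds again.

In both cases $A\le CL^6A_0$. Put $f=(2\alpha/\mu)f_1$. The lemma follows from (6), $\alpha/\mu\le CL$ and $\lambda\alpha\le12$. ∎

### B.4 Completing the Proof

We follow the classical passage from tests to estimators, due to Le Cam and Birgé, with private selection as in Bun et al. (2019). Put
$$\alpha_*=C\Big(\sqrt{\frac{\Gamma DL}n}+\frac{\Gamma A_0DL}{n\epsilon}\Big).$$
We may assume $\alpha_*\le1/2$, since otherwise the theorem is trivial. In particular $D\le n$.

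Let $\mathcal C\subset\mathcal B_k$ consist of the networks whose conditional probabilities are multiples of $n^{-3}$. Then $\log|\mathcal C|\le CDL$, and every member of $\mathcal B_k$ is within $n^{-2}$ of $\mathcal C$ in TV. At an additive cost $2/n$ in risk, we may assume that the true distribution $P$ lies in $\mathcal C$.

For each unordered pair $\{Q,Q'\}\subset\mathcal C$ at distance at least $\alpha_*$, take the polynomial of Lemma 6.1 and subtract the average of its two means. Choosing signs gives polynomials $\varphi_{Q,Q'}=-\varphi_{Q',Q}$ with $\mathbb E_Q\varphi_{Q,Q'}\ge\mathrm{TV}(Q,Q')/2$. Define
$$\operatorname{score}(Q)=\min\{X(\varphi_{Q,Q'}):\ Q'\in\mathcal C,\ \mathrm{TV}(Q,Q')\ge\alpha_*\}.$$
The set is nonempty because $\mathcal C$ contains all point masses. The score depends only on the $r$-way marginals and has sensitivity at most $2\Gamma A_0$. Output $Q$ with probability proportional to $\exp(\epsilon\operatorname{score}(Q)/(4\Gamma A_0))$. This generator is $\epsilon$-DP and $r$-marginal-based.

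If $\alpha=\mathrm{TV}(P,Q)\ge\alpha_*$, Bernstein's inequality gives
$$\Pr\big[X(\varphi_{P,Q})<n\alpha/4\big]\le\exp\Big(-\frac{cn\alpha^2}{\Gamma(1+A_0\alpha)}\Big)\le\frac1{n|\mathcal C|}.$$
So with probability at least $1-1/n$, the score of $P$ is at least $n\alpha_*/4$ and every such $Q$ has negative score. In that event, some such $Q$ is output with probability at most $|\mathcal C|\exp(-\epsilon n\alpha_*/(16\Gamma A_0))\le1/n$. The risk is at most $\alpha_*+4/n$. ∎

## C Proof of Theorem 4.3

Devroye et al. (2020, Theorem 1.3) give an estimator with risk at most $Cd/\sqrt n$ on $\mathcal I$. Under any Ising model, all ordered samples with the same two-way marginals are equally likely. Average the estimator over these samples. By convexity of TV the risk does not increase, and the result depends only on the marginals. On marginals that no ordinary dataset has, output a fixed distribution. This proves the first claim.

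The averaged estimator takes values in a set $\mathcal C$ of at most $(n+1)^{d^2}$ distributions. Every $P\in\mathcal I$ is therefore within $Cd/\sqrt n$ of some $Q_*\in\mathcal C$.

Let $\operatorname{err}(Q)=\max_E|X(E)/n-Q(E)|$, where $E$ ranges over the sets $\{x:Q'(x)>Q''(x)\}$ with $Q',Q''\in\mathcal C$. This has sensitivity $1/n$. The exponential mechanism outputs $\widehat Q\in\mathcal C$ with
$$\mathbb E\operatorname{err}(\widehat Q)\le\mathbb E\operatorname{err}(Q_*)+Cd^2L/(n\epsilon).$$
Hoeffding's inequality and a union bound give $\mathbb E\operatorname{err}(Q_*)\le Cd\sqrt{L/n}$. Finally, $\mathrm{TV}(\widehat Q,Q_*)\le\operatorname{err}(\widehat Q)+\operatorname{err}(Q_*)$. ∎

## D Proof of Theorem 5.1

### D.1 Proof of Lemma 6.2

On polynomials of degree at most $r$ with the supremum norm, the functional $f\mapsto\nu(f)$ has norm $2\|\nu\|_{(r)}$. By the Hahn–Banach theorem,
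$$\|\nu\|_{(r)}=\min\{\tfrac12\|\nu'\|_1:\ \nu'\text{ is $r$-equivalent to }\nu\}.\tag{7}$$
Let $\Delta=\|X'-X\|_{(r)}$. If $\Delta=0$, the datasets are equivalent. Otherwise $X'-X$ is $r$-equivalent to $\nu^+-\nu^-$, where $\nu^\pm\ge0$ each have mass $\Delta$.

Put $m=\lceil\Delta\rceil$ and $\kappa=n/(n+\Delta/m)$. For $0\le j\le m$, define the datasets
$$Y_j^\pm=\kappa\Big(\big(1-\tfrac jm\big)X+\tfrac jmX'+\tfrac1m\nu^\pm\Big),$$
each of size $n$. Then $X$ is adjacent to $Y_0^-$, and $Y_m^-$ is adjacent to $X'$. For $j<m$, the dataset $Y_j^-$ is adjacent to $Y_j^+$, which is $r$-equivalent to $Y_{j+1}^-$. The chain has length $m+2\le\Delta+3$. ∎

### D.2 Proof of Lemma 6.3

This is a form of the known quadratic bound on fractional block sensitivity in terms of degree. We include a proof along the lines of Anshu et al. (2021).

By continuity and scaling, we may assume that $\nu$ is integer valued and $\Lambda\ge1$. List the nonzero points $x^1,\dots,x^m$ with multiplicities $|\nu(x)|$. Let $f:\Omega\to[0,1]$ be multilinear of degree at most $r$. It maps $[0,1]^d$ into $[0,1]$, and $\nu(f)\le\sum_j|f(x^j)-f(0)|$.

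Let $q=\lceil\pi\sqrt\Lambda/2\rceil\le3\sqrt\Lambda$, and let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$. Define
$$h(t)=\tfrac12\big[1-\mathsf T_q\big(1-(1-\cos(\pi/q))t\big)\big].$$
Then $h(0)=0$ and $h(1)=1$. Since $1-\cos(\pi/q)\le2/\Lambda$, the polynomial $h$ maps $[0,\Lambda]$ into $[0,1]$. Hence
$$F(y)=f\Big(h\big(\textstyle\sum_jy_jx^j_1\big),\dots,h\big(\sum_jy_jx_d^j\big)\Big)$$
maps $\{0,1\}^m$ into $[0,1]$ and has degree at most $rq$. It equals $f(0)$ at zero and $f(x^j)$ at the $j$-th unit vector.

Fix $J\subset\{1,\dots,m\}$. Let the $y_j$ be independent $\mathrm{Ber}(t)$ variables for $j\in J$, and zero otherwise. Then $\mathbb EF(y)$ is a polynomial in $t$ of degree at most $rq$ that maps $[0,1]$ into itself. Markov's inequality for polynomials bounds its derivative at zero:
$$\Big|\sum_{j\in J}\big(f(x^j)-f(0)\big)\Big|\le(rq)^2\le9r^2\Lambda.$$
Apply this separately to the positive and the negative terms. ∎

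### D.3 Completing the Proof

Put $K(N)=N/\epsilon$ under $\epsilon$-DP and $K(N)=\sqrt{N/\rho}$ under $\rho$-zCDP.

**Lemma D.1.** *Let $\mathcal A$ be private and $r$-marginal-based. Suppose that each dataset $X_\theta$, $\theta\in\{0,1\}^N$, is joined to $X_0$ by a chain of length $\ell\le K(N)/8$. If $\theta$ is uniform, every estimate of $\theta$ from $\mathcal A(X_\theta)$ makes at least $N/4$ errors in expectation.*

*Proof.* Group privacy along the chain bounds $\mathrm{KL}(\mathcal A(X_\theta)\|\mathcal A(X_0))$ by $\epsilon\ell$ under pure DP, and by $\rho\ell^2$ under zCDP (Bun and Steinke, 2016). So the mutual information between $\theta$ and the output is at most $N/8$.

Let $e_j$ be the error probability for $\theta_j$. The bits are independent, so Fano's and Pinsker's inequalities bound the same information below by $\sum_j2(1/2-e_j)^2$. By Cauchy–Schwarz, the average of the $e_j$ is at least $1/4$. ∎

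Let $N=2^k(d-k)\ge D/2$ and $a\in(0,1/8]$. As in Canonne et al. (2017), use the first $k$ attributes as a uniform pointer $u$. Under $P_\theta$, the other attributes are conditionally independent, with
$$x_i\sim\mathrm{Ber}(a\theta_{u,i}/d).$$

The record with pointer $u$ and a single further one at position $i$ has probability zero if $\theta_{u,i}=0$. It has probability at least $a/(2D)$ otherwise. Estimate $\theta_{u,i}$ by comparing the output's mass on this record with $a/(4D)$. Each error contributes at least $a/(8D)$ to the TV distance.

Draw $n$ records from the distribution with all $\theta_{u,i}=1$. Form $X_\theta$ by erasing each one at position $i$ in a record with pointer $u$ whenever $\theta_{u,i}=0$. Then $X_\theta$ is a sample from $P_\theta$.

The number $Z_{u,i}$ of ones of type $(u,i)$ in the original draw is $\mathrm{Bin}(n,a/D)$, so $\mathbb Ee^{Z_{u,i}}\le e^{2na/D}$. With probability at least $1/2$, every $Z_{u,i}$ is at most $2na/D+\log(2D)$. On this event, apply Lemma 6.3 within each of the $2^k$ subcubes with a fixed pointer. For all $\theta$,
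$$\|X_\theta-X_0\|_{(r)}\le18r^2\Big(\frac{2na}d+2^k\log(2D)\Big).\tag{8}$$

The condition in either part of the theorem says that $K(D)\ge Cr^22^k\log(2D)$. Choose
$$a=\min\Big\{\frac18,\frac{c\,dK(D)}{r^2n}\Big\}.$$
By (8) and Lemma 6.2, Lemma D.1 applies conditionally on the draw. The average risk over $\theta$ is at least $\frac12\cdot\frac N4\cdot\frac a{8D}\ge a/128$. This proves both displayed bounds.

For the remaining claim in (i), note that with probability at least $1/2$, at most $2na$ drawn records have a one outside the pointer. Changing them one at a time gives chains of length $2na$. Take $a=\min\{1/8,K(N)/(16n)\}$ and conclude as before. ∎

## E Proof of Theorem 5.3

**Hiding a bit.** Let $m=\lceil\log_2(2n)\rceil$. A *block* consists of a bit $y$, integers $a_1,\dots,a_{2r}$ of $m$ bits each, and an integer $z$ of $m+2r$ bits. It has $w=(2r+1)(m+1)\le6rm$ attributes. The number of its subsets of size at most $r$ is $M\le(ew/r)^r\le(17m)^r$.

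For $t\in\{0,1\}$, let $\pi_t$ be the law in which $y=1$, the $a_j$ are independent and uniform, and $z=\sum_ja_j+t$. The two laws have disjoint supports.

Their marginals on any $2r$ attributes are within $2^{-m}$ in TV. Indeed, the marginals agree if no bit of $z$ is observed. Otherwise some $a_j$ is entirely unobserved. Given the other summands, $z$ is then uniform on $2^m$ consecutive integers, and changing $t$ shifts this interval by one.

We need the corresponding closeness for empirical marginals.

**Lemma E.1.** *For every $n'\le n$, samples $Y^0,Y^1$ of size $n'$ from $\pi_0,\pi_1$ can be coupled so that $\mathbb E\|Y^0-Y^1\|_{(r)}\le25Mm$.*

*Proof.* Assume $n'\ge1$. Let $\phi(x)\in\{\pm1\}^M$ list the parity functions of degree at most $r$. Parseval's identity gives $\|\nu\|_{(r)}\le\|\nu(\phi)\|_2$.

Let $\mu_t,\Sigma_t$ be the mean and covariance of $\phi$ under $\pi_t$. Entries of the two means differ by at most $1/n$, and entries of the two covariances by at most $3/n$. The Powers–Størmer inequality gives
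$$\|\Sigma_0^{1/2}-\Sigma_1^{1/2}\|_F^2\le\|\Sigma_0-\Sigma_1\|_{\rm tr}\le3M^{3/2}/n.$$
So the two Gaussians $\mathcal N(n'\mu_t,n'\Sigma_t)$ are within $\sqrt{M+3M^{3/2}}\le2M$ in the Wasserstein distance $W_2$.

Zhai (2018, Theorem 1.1) proves that a sum of $n'$ i.i.d. centered vectors in $\mathbb R^M$, each of norm at most $\beta$, is within $5\sqrt M\beta(1+\log n')$ in $W_2$ of the centered Gaussian with the same covariance. Here $\beta=2\sqrt M$. By the triangle inequality, $W_2(Y^0(\phi),Y^1(\phi))\le20Mm+2M$. Couple these two sums optimally, and draw each sample conditionally on its sum. ∎

**The models.** Take $B=\lfloor d/w\rfloor$ disjoint blocks. For $\theta\in\{0,1\}^B$, a record from $P_\theta$ chooses a uniform block $b$, fills it according to $\pi_{\theta_b}$, and is zero elsewhere. Thus $P_\theta$ is uniform on the zeros of the nonnegative quadratic polynomial
$$\mathcal E=\Big(\sum_by_b-1\Big)^2+\sum_b\Big[(1-y_b)\Big(z_b+\sum_ja_{b,j}\Big)+\Big(\sum_ja_{b,j}+\theta_by_b-z_b\Big)^2\Big]+\sum_{i\text{ unused}}x_i.$$
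The Ising models proportional to $e^{-\beta\mathcal E}$ converge to $P_\theta$ as $\beta\to\infty$. For fixed $n$ and $\mathcal A$, the expected error is continuous in the true distribution. It therefore suffices to bound the risk on the family $\{P_\theta\}$.

Estimate $\theta_b$ according to which of the two possible supports in block $b$ has more mass under the output. Each error contributes at least $1/(2B)$ to the TV distance.

**The coupling.** Draw the numbers of records in the blocks. Then draw pairs $(Y_b^0,Y_b^1)$ independently from Lemma E.1. The dataset $X_\theta=\sum_bY_b^{\theta_b}$ is a sample from $P_\theta$.

Call $b$ *good* if $\|Y_b^0-Y_b^1\|_{(r)}\le100Mm$. Each block is good with probability at least $3/4$. So with probability at least $1/2$, there are $N\ge B/2$ good blocks. Condition on such a draw and on the bits $\theta_b$ of the other blocks.

By (7), for each good block the difference $Y_b^1-Y_b^0$ is $r$-equivalent to a signed measure of $\ell_1$ norm at most $200Mm$, supported on records that vanish outside that block. The blocks use disjoint attributes. By Lemma 6.3, any two of the remaining datasets satisfy
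$$\|X_\theta-X_{\theta'}\|_{(r)}\le3600r^2Mm.$$

By Lemma 6.2, Lemma D.1 applies if $B\ge Cr^2Mm$ under $1$-DP, or if $B\ge Cr^4M^2m^2$ under $1$-zCDP. These follow from $d\ge(Cm)^{r+2}$ and $d\ge(Cm)^{2r+3}$, respectively, and hence from the hypotheses. The risk is at least $\frac12\cdot\frac B8\cdot\frac1{2B}=\frac1{32}$. ∎

## F Proof of Theorem 5.4

Weighted datasets entered the lower bounds only through Lemma 6.2. We replace it as follows.

**Lemma F.1.** *Let $M_0=\sum_{j\le r}\binom dj$. Ordinary datasets $X,X'$ that share at least $n/2$ records are joined by a chain of ordinary datasets of length $2\|X-X'\|_{(r)}+2^rM_0^2$.*

*Proof.* The linear program (7) for $X'-X$ has $M_0$ equality constraints, so it has a solution supported on at most $M_0$ points. Round that solution toward zero. The value on each monomial of degree at most $r$ changes by an integer of modulus at most $M_0$.

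For $|S|\le r$, consider the signed measure with mass $(-1)^{|S\setminus R|}$ at the indicator vector of each $R\subset S$. It has value one on the monomial $\prod_{i\in S}x_i$ and zero on every other multilinear monomial. Adding integer multiples of these measures repairs the rounding. We obtain an integer measure $Z=Z^+-Z^-$ that is $r$-equivalent to $X'-X$ and satisfies
$$\|Z\|_1\le2\|X-X'\|_{(r)}+2^rM_0^2.$$

If $\|Z\|_1>n$, change the records of $X$ directly. Otherwise let $U$ consist of $\|Z\|_1/2$ shared records. The ordinary datasets $X-U+Z^+$ and $X'-U+Z^-$ are $r$-equivalent. They are within $\|Z\|_1/2$ adjacency steps of $X$ and $X'$, respectively. ∎

**Part (i).** In Appendix D.3 we have $a\le1/8$. So with probability at least $3/4$, at least half of the drawn records vanish outside the pointer, and all the $X_\theta$ share them. This event and (8) hold together with probability at least $1/4$.

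Moreover $2^rM_0^2\le(2d)^{2r}\le1/\epsilon\le K(N)/16$. The proof in Appendix D.3 now applies with Lemma F.1 in place of Lemma 6.2, after adjusting constants.

**Part (ii).** Use Appendix E with $B=4$ and $\theta=(t,0,0,0)$, where $t$ is uniform. This requires $d\ge4w$, which follows from the hypothesis. Work in the subcube of these $4w$ attributes, where $M_0\le(66m)^r$.

With probability at least $1/4$, the first block is good and contains at most $n/2$ records. Lemma F.1 then joins the two datasets by a chain of length $(Cm)^{2r}$.

Each adjacency step changes the output law by at most $\epsilon+\delta$ in TV. By the hypothesis, the two output laws are within $1/2$. The estimate of $t$ is therefore wrong with conditional probability at least $1/4$, and an error costs $1/8$ in TV. The risk is at least $1/128$. ∎
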